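# Multi-label classification: how much subset accuracy does minimizing Hamming loss really cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label classifiers are often trained one label at a time for Hamming Loss (HL), and then also evaluated by Subset Loss (SL), which is one minus subset accuracy. With $c$ labels, the known guarantees lose a factor $c$ in passing from the first measure to the second. We show that for linear classifiers and well-behaved features, including all centered log-concave distributions, the true factor is $\Theta(\log c)$. In every dimension and for arbitrary labels, an HL minimizer has SL at most $O(\log c)$ times the best in the class. This is sharp for Gaussian features in $\mathbb R^3$. A polynomial-time algorithm that learns the labels separately attains the same factor, whereas Binary Relevance with a standard convex surrogate can lose $\Omega(c)$. We also determine the whole trade-off between the measures: if HL may exceed its optimum by a factor $\alpha$, the best possible factor for SL is $\Theta(\min\{\log c,\,c/\alpha\})$. The main tool is a dimension-free covering inequality of Kakeya type.

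## 1 Introduction

In multi-label classification (MLC), an instance has $c$ binary labels. Hamming Loss (HL) counts the fraction of wrong labels, and Subset Loss (SL) records whether any label is wrong. HL splits into $c$ binary problems, which Binary Relevance [4] solves separately, while SL couples the labels. It is therefore important to know how much SL is lost by training for HL.

Dembczyński et al. [6] compared the Bayes classifiers of the two measures. Wu and Zhu [17] raised the question for constrained hypothesis classes. They bounded the SL of Binary Relevance by $c\hat R+O(c/\sqrt n)$, where $\hat R$ is its empirical surrogate Hamming risk, and asked for tighter bounds. Later work reduced the estimation error of the SL surrogate to a logarithmic dependence on $c$ [18] and built consistent surrogates for a chosen measure [16]. These results do not remove the factor $c$ between the two measures. For a single label with log-concave features, error $O(\mathrm{opt})+\epsilon$ is achievable in polynomial time [1, 10], but a union bound over the labels again costs $c$.

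This paper shows that the union bound is exponentially pessimistic. Let $E$ be the event on which the SL-optimal classifier errs. An HL minimizer disagrees with that classifier on one wedge for each label, and $E$ must fill at least half of each wedge. The question is how large the union of these wedges can be compared with $E$. This is a problem of Kakeya type, and we solve it with constants independent of the dimension. Table 1 lists the consequences.

**Table 1.** Worst-case ratios to the best linear classifier under Assumption 1, omitting additive estimation errors.

| Classifier | HL ratio | SL ratio by the union bound | SL ratio in this paper |
|---|---|---|---|
| HL minimizer ($\mathcal A^{0/1}$) | $1$ | $c$ | $\Theta(\log c)$ |
| Localized Binary Relevance ($\mathcal A^{loc}$, polynomial time) | $O(1)$ | $O(c)$ | $O(\log c)$ |
| Convex Binary Relevance ($\mathcal A^h$ of [17]) | – | – | $\Omega(c)$ |
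| Best linear compromise, $1\le\alpha\le c$ | $\alpha$ | $c/\alpha$ | $\Theta(\min\{\log c,c/\alpha\})$ |

We contribute (1) a dimension-free covering theorem for wedges; (2) a logarithmic relationship between HL and SL, with statistical and polynomial-time learning guarantees; and (3) lower bounds that determine the conflict between the measures up to constants and separate it from the cost of a convex surrogate.

Section 2 fixes the setting. Section 3 states the assumption, the base theorem and the algorithms. Sections 4 and 5 give the upper and lower bounds, and Sections 6 and 7 discuss them. Full proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm and $e_j$ for the standard basis vectors. The letter $C$ denotes a constant that may change between occurrences and depends only on the parameter $K$ of Assumption 1. *Slabs* and *wedges* are the sets
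$$S(u,a)=\{x:|\langle u,x\rangle|\le a\},\qquad \Delta(u,v)=\{x:\langle u,x\rangle\langle v,x\rangle\le0\}.$$
Directly from the definition, $\Delta(-u,-v)=\Delta(u,v)$, and
$$\Delta(v,v')\subseteq\Delta(u,v)\cup\Delta(u,v'),\qquad x\in\Delta(u,v)\ \Rightarrow\ |\langle u,x\rangle|\le|\langle v-u,x\rangle|.\tag{1}$$

### 2.1 Problem setting

Examples $(x,y)$ are drawn i.i.d. from a distribution on $\mathbb R^d\times\{-1,+1\}^c$, with $d\ge2$. The marginal of $x$ is $\mu$, and hyperplanes through the origin are $\mu$-null. The law of $y$ given $x$ is arbitrary.

A matrix $W=(w_1,\dots,w_c)$ with nonzero columns predicts $\operatorname{sgn}\langle w_j,x\rangle$ for label $j$. As in [17], there is no intercept. Intercepts are treated in Section 4.3.

### 2.2 Evaluation measures

Put $\mathrm{err}_j(w)=P(\operatorname{sgn}\langle w,x\rangle\ne y_j)$. The Hamming and Subset risks are
$$R^h(W)=\frac1c\sum_{j=1}^c\mathrm{err}_j(w_j),\qquad R^s(W)=P\big(\exists j:\operatorname{sgn}\langle w_j,x\rangle\ne y_j\big).$$
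Both are continuous on matrices with unit columns, so their minima $\mathrm{opt}_h$ and $\mathrm{opt}_s$ are attained. An *HL minimizer* is a minimizer of $R^h$. It minimizes every $\mathrm{err}_j$. The relationship used in [6, 17] is
$$R^h(W)\le R^s(W)\le cR^h(W).\tag{2}$$

## 3 Analysis techniques

Our assumption concerns only two-dimensional marginals. It is the well-behavedness condition of [10] with an exponential envelope.

**Assumption 1 (Well-behaved features).** There is $K\ge1$ such that the projection of $\mu$ onto every two-dimensional subspace has a density $f$ satisfying

1. $f(z)\le Ke^{-|z|/K}$ for all $z$;
2. $f(z)\ge1/K$ for $|z|\le1/K$.

Isotropic log-concave distributions satisfy this with an absolute $K$ ([15, Theorem 5.14] and [13, Lemma 7]). The assumption is preserved under mixtures. It also holds, with $K$ depending only on $r$, for any features of norm at most $r$ plus independent standard Gaussian noise.

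**Lemma 1 (Slabs and wedges; full proof in Appendix A.1).** Let Assumption 1(1) hold, let $u,u'$ be unit vectors, and let $a,a',r>0$ and $t\ge0$.

(i) $\mu(S(u,a))\le8K^2a$. For every vector $z$,
$$\mu\big(S(u,a)\cap\{|\langle z,x\rangle|>t|z|\}\big)\le8K^2a\,e^{-t/(2K)}.$$

(ii) With $\operatorname{dist}(u,u')=\min\{|u-u'|,|u+u'|\}$,
$$\mu\big(S(u,a)\cap S(u',a')\big)\le\frac{Caa'}{\max\{a,a',\operatorname{dist}(u,u')\}}.$$

(iii) If $|v-u|\le r$, then $\mu(\Delta(u,v)\setminus S(u,tr))\le Cre^{-t/(4K)}$. In particular, $\mu(\Delta(u,v))\le Cr$.

(iv) If Assumption 1(2) also holds, then $\mu(\Delta(u,u'))\ge|u-u'|/K^3$.

The next theorem replaces the union bound.

**Theorem 1 (The base covering theorem).** Let Assumption 1(1) hold. For $j\in[N]$, let $u_j$ be a unit vector, $r_j>0$, and $|v_j-u_j|\le r_j$. Suppose that a function $g\ge0$ and a number $\eta>0$ satisfy
$$\int_{S(u_j,r_j)}g\,d\mu\ge\eta r_j\qquad\text{for all }j.$$
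Then
$$\mu\Big(\bigcup_{j=1}^N\Delta(u_j,v_j)\Big)\le\frac{C\log(2N)}{\eta^2}\int g^2\,d\mu.$$

*Proof (sketch; full proof in Appendix A.3).* As in Córdoba's $L^2$ argument [5], we reduce to a sum of pairwise slab intersections, which involves $O(\log N)$ scales. In high dimension a single scale can contribute $\log N$, so bounding the scales separately gives only $\log^2N$. Chaining shows that a scale contributes much only when the wedges branch heavily at finer scales. The total branching telescopes to $O(\log N)$. ∎

We study three algorithms. Each learns label $j$ without reading any other label.

- $\mathcal A^{0/1}$ minimizes the empirical Hamming Loss.
- $\mathcal A^h$, the algorithm of [17], minimizes the mean of $\frac1c\sum_j\ell(y_j\langle w_j,x\rangle)$ plus $\lambda\sum_j|w_j|^2$, for a convex loss $\ell$.
- $\mathcal A^{loc}$ runs a version of the localized hinge minimization of Awasthi, Balcan and Long [1] on each label.

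The last algorithm has constants $T\ge4$ and $\gamma>0$ that depend on $K$. For label $j$, start from any unit vector $u_0$. In round $k=0,\dots,k^*-1$, put $r_k=2^{1-k}$ and draw a fresh sample. Minimize, to within $\gamma r_k$, the empirical version of
$$F_k(v)=\mathbb E\Big[\mathbf 1_{S(u_k,Tr_k)}(x)\,\max\Big\{0,1-\frac{y_j\langle v,x\rangle}{\gamma r_k}\Big\}\Big]\quad\text{over }|v-u_k|\le r_k.$$
Set $u_{k+1}=v/|v|$, or $u_{k+1}=u_k$ if $v=0$. The output is $\hat w_j=u_{k^*}$.

## 4 Learning guarantees between Hamming and Subset Loss

We begin with the main result, which relates the two risks.

**Theorem 2 (The relationship between Hamming and Subset Loss).** Under Assumption 1, every $W$ satisfies
$$R^s(W)\le C\log(2c)\,\mathrm{opt}_s+2c\,\big(R^h(W)-\mathrm{opt}_h\big).$$
In particular, every HL minimizer has $R^s(W)\le C\log(2c)\,\mathrm{opt}_s$.

*Proof (sketch; full proof in Appendix B.1).* Compare $W$ with an SL minimizer. Theorem 1 controls the wedges in which that classifier is wrong a tenth of the time or more. The excess Hamming risk pays for the other wedges. ∎

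In (2), the factor $c$ multiplies the whole Hamming risk. Here it multiplies only the excess risk, which vanishes with enough data.

### 4.1 Learning guarantee of Algorithm $\mathcal A^{0/1}$

**Theorem 3 (Optimize Hamming Loss, Subset Loss bound; full proof in Appendix B.2).** Under Assumption 1, with probability at least $1-\delta$ over $n$ examples, every output $\hat W$ of $\mathcal A^{0/1}$ satisfies
$$R^s(\hat W)\le C\log(2c)\,\mathrm{opt}_s+Cc\,\frac{d\log(2n)+\log(2c/\delta)}{n}.$$

The conclusions of Theorems 2 and 3 are invariant under invertible linear maps of $x$. They therefore hold, with an absolute $C$, for every centered log-concave density.

### 4.2 Learning guarantees of Algorithm $\mathcal A^{loc}$

**Theorem 4 (Polynomial time, Hamming and Subset Loss bounds).** Let Assumption 1 hold and $\epsilon,\delta\in(0,1)$. With $\mathrm{poly}(c,d,1/\epsilon,1/\delta)$ examples and time, $\mathcal A^{loc}$ returns $\hat W$ such that, with probability at least $1-\delta$,
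$$R^h(\hat W)\le C\,\mathrm{opt}_h+\epsilon\qquad\text{and}\qquad R^s(\hat W)\le C\log(2c)\,\mathrm{opt}_s+\epsilon.$$

*Proof (sketch; full proof in Appendix B.3).* The iterates approach any comparator until they reach a slab in which it is often wrong. We apply Theorem 1 to these slabs. ∎

The first inequality is the guarantee of [1]. The second is new.

### 4.3 Classifiers with intercepts

**Theorem 5 (Intercepts; full proof in Appendix B.4).** Let $\mu$ have any log-concave density, and suppose $P(y_j=1)\in[p,1-p]$ for all $j$, where $p>0$. Define the risks and optima over classifiers $\operatorname{sgn}(\langle w_j,x\rangle+b_j)$. Then every HL minimizer has Subset risk at most
$$Cp^{-4}\log^2(2/p)\,\log(2c)\,\mathrm{opt}_s,$$
where $C$ is absolute.

A polynomial dependence on $1/p$ is necessary. Appendix C.1 gives a log-concave example with ratio $\Omega(p^{-1/3})$.

## 5 The conflict between Hamming and Subset Loss

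### 5.1 The trade-off for linear classifiers

For $1\le\alpha\le c$, let $\beta_K(c,\alpha)$ be the infimum of all $\beta\ge1$ with the following property. In every dimension and for every distribution satisfying Assumption 1, some $W$ has
$$R^h(W)\le\alpha\,\mathrm{opt}_h\qquad\text{and}\qquad R^s(W)\le\beta\,\mathrm{opt}_s.$$
Define $\beta_\infty(c,\alpha)$ in the same way without Assumption 1.

**Theorem 6 (The trade-off; full proof in Appendix C.1).** For every fixed $K$ above an absolute constant,
$$\beta_K(c,\alpha)=\Theta\big(\min\{\log(2c),\,c/\alpha\}\big),\qquad\text{whereas}\qquad\beta_\infty(c,\alpha)=\Theta(c/\alpha).$$

Thus, in the worst case, even giving up a factor $c/\log c$ in HL improves the SL guarantee of an HL minimizer by only a constant.

### 5.2 Lower bounds for Gaussian features

The logarithm is already present in dimension three.

**Theorem 7 (Optimize Hamming Loss, Subset Loss lower bound; full proof in Appendix C.2).** For every $c\ge2$ there is a distribution with $\mu=N(0,I_3)$ and $\mathrm{opt}_s\le C/\log c$, on which every HL minimizer has $R^s\ge1/C$.

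A convex surrogate can do much worse.

**Theorem 8 (Optimize a convex surrogate, Subset Loss lower bound; full proof in Appendix C.3).** For every $c\ge3$ there is a distribution with $\mu=N(0,I_{c+1})$ and $\mathrm{opt}_s\le1/c$ for which the following holds. Let $\ell$ be convex, nonincreasing and Lipschitz, with $\ell(-t)>\ell(0)$ for $t>0$. Then for every $\lambda\ge0$, every population minimizer of the objective of $\mathcal A^h$ has $R^s\ge1/C$.

The constants in both theorems are absolute.

### 5.3 Comparisons

Theorem 8 covers the hinge and logistic losses. A loss linear in $c$ is therefore real for the algorithm studied in [17]. Theorems 2 and 4 show that, on well-behaved features, it comes from the surrogate and can be avoided while still training the labels separately.

The reverse transfer, from SL to HL, has no logarithmic bound. Let $x$ be Gaussian, $s=\operatorname{sgn}x_1$ and $k=\lceil\log_2c\rceil$. With probability $1/c$ set $y=s(1,\dots,1)$. Otherwise set $y=s(\xi,-1,\dots,-1)$, with $\xi$ uniform on $\{\pm1\}^k$. The SL minimizer predicts the joint mode $s(1,\dots,1)$ and has HL at least $(1-1/c)(1-k/c)$. Its negation has HL at most $(k+1)/c$, so the ratio is $\Omega(c/\log c)$.

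## 6 Discussions

**Relation to the Bayes analysis.** The marginal and joint modes agree when the joint mode has probability above $1/2$ [6]. Hence the unconstrained HL minimizer is within a factor $2$ of the optimal SL. The growth with $c$ in Theorems 6 and 7 comes from the constraint on the hypothesis class.

**Relation to Kakeya estimates.** Logarithmic bounds for directional maximal operators in the plane are due to Córdoba [5] and Katz [11]. The closest result to Theorem 1 that we know is the weak $(2,2)$ bound $O(\sqrt{\log N})$ of Di Plinio and Parissis [7, Theorem B], for $N$ hyperplane directions under Lebesgue measure in a fixed dimension. Theorem 1 concerns $N$ wedges under a probability measure, and its constant is independent of the dimension. The weights in its proof are modeled on majorizing measures [14, Chapter 11]. Theorem 7 uses a Perron tree in the form given by Keich [12].

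**Relation to multiclass learning.** Recent polynomial-time multiclass learners also combine binary classifiers, with guarantees that grow at least linearly in the number of classes [8, 9]. Their binary problems are only partially observed, so our theorems do not apply to them directly.

**Limitations.** The upper bounds are informative when $\mathrm{opt}_s\log c$ is small, and we have not optimized the constants. The lower bounds concern linear classifiers. For Gaussian features alone, we have not determined the trade-off for growing $\alpha$.

## 7 Conclusions

For linear classifiers on well-behaved features, Hamming Loss and Subset Loss conflict by a factor $\Theta(\log c)$. Minimizing Hamming Loss attains this factor, and so does a polynomial-time algorithm that ignores all dependence between the labels.

## A Analysis techniques

### A.1 Proof of Lemma 1

(i) Project onto a plane containing $u$ and $z$, with coordinates $(s_1,s_2)$ and $s_1=\langle u,x\rangle$. On the event in question the projection has norm at least $t$, so its density is at most $Ke^{-t/(2K)}e^{-|s_2|/(2K)}$. Integrating over $|s_1|\le a$ gives the displayed bound. The same integral with $t=0$ bounds $\mu(S(u,a))$.

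(ii) By (i), the intersection has measure at most $C\min\{a,a'\}=Caa'/\max\{a,a'\}$. If the lines spanned by $u$ and $u'$ make an angle $\varphi\in(0,\pi/2]$, the intersection projects to a parallelogram of area $4aa'/\sin\varphi$. The density is at most $K$, and $\operatorname{dist}(u,u')\le\sqrt2\sin\varphi$.

(iii) By (1), each point of the set satisfies, for some integer $k\ge0$,
$$(t+k)r<|\langle u,x\rangle|\le(t+k+1)r,\qquad|\langle v-u,x\rangle|>(t+k)|v-u|.$$
By (i), its measure is at most $8K^2r\sum_{k\ge0}(t+k+1)e^{-(t+k)/(2K)}\le Cre^{-t/(4K)}$.

(iv) If $\varphi\ge|u-u'|$ is the angle between $u$ and $u'$, the projected wedge meets the disc of radius $1/K$ in area $\varphi/K^2$. ∎

### A.2 Chaining inside a slab

**Lemma A.1.** Let Assumption 1(1) hold, let $u$ be a unit vector, and let $r>0$ and $A\ge1$. Let $V$ be a finite set of vectors within distance $2r$ of $u$. Suppose that for each integer $s\ge1$, $V$ is covered by at most $\exp(A2^{s+1})$ balls of radius $4^{-s}r$. Then
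$$\mu\Big(\bigcup_{v\in V}\Delta(u,v)\Big)\le CAr.$$

*Proof.* Put $\pi_0v=u$. For $s\ge1$, let $\pi_sv$ be the center of a ball of the $s$-th cover that contains $v$. Then $v-u=\sum_{s\ge1}(\pi_sv-\pi_{s-1}v)$. At level $s$ there are at most $\exp(4A2^s)$ distinct links $z=\pi_sv-\pi_{s-1}v$, each of norm at most $10r4^{-s}$.

Let $Z(x)=\max_{v\in V}|\langle v-u,x\rangle|$, $b=120KAr$ and $t\ge1$. If every link $z$ at every level $s$ has $|\langle z,x\rangle|\le12KAt2^s|z|$, then $Z(x)\le tb$. Lemma 1(i) therefore gives, for all $a>0$,
$$\mu\big(S(u,a)\cap\{Z>tb\}\big)\le8K^2a\sum_{s\ge1}e^{4A2^s-6At2^s}\le8K^2ae^{-t}.$$
By (1), the union lies in $\{|\langle u,x\rangle|\le Z\}$. Splitting the range of $|\langle u,x\rangle|$ into intervals of length $b$ bounds its measure by
$$\mu(S(u,b))+\sum_{t=1}^\infty\mu\big(S(u,(t+1)b)\cap\{Z>tb\}\big)\le Cb.\qquad∎$$

### A.3 Proof of Theorem 1

Write $\Delta_j=\Delta(u_j,v_j)$, $S_j=S(u_j,r_j)$ and $U=\mu(\bigcup_j\Delta_j)$. We may assume $U>0$.

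**Step 1: weights.** Let $m_j=\mu(\Delta_j\setminus\bigcup_{i<j}\Delta_i)$, and discard every index with $m_j<U/(2N)$. From now on all indices are retained ones. Write $m(G)=\sum_{j\in G}m_j$, and let $M$ be the total retained weight. Then
$$\frac U2\le M\le U,\qquad\frac M{2N}\le m_j\le Cr_j,\qquad m(G)\le\mu\Big(\bigcup_{j\in G}\Delta_j\Big),\tag{3}$$
where the upper bound on $m_j$ is Lemma 1(iii).

**Step 2: reduction to an energy bound.** Define
$$D(i,j)=\min_{\sigma=\pm1}\max\{|u_i-\sigma u_j|,|v_i-\sigma v_j|\},\qquad\rho(i,j)=\max\{r_i,r_j,D(i,j)\}.$$
The function $D$ is a pseudometric, and $D(i,j)\le\operatorname{dist}(u_i,u_j)+r_i+r_j$. Hence Lemma 1(ii) gives $\mu(S_i\cap S_j)\le Cr_ir_j/\rho(i,j)$.

The function $\Psi=\sum_j(m_j/r_j)\mathbf 1_{S_j}$ satisfies $\int g\Psi\,d\mu\ge\eta M$. By Cauchy–Schwarz,
$$\eta^2M^2\le C\int g^2d\mu\cdot\sum_{i,j}\frac{m_im_j}{\rho(i,j)}.$$
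Since $U\le2M$, it suffices to prove
$$\sum_{i,j}\frac{m_im_j}{\rho(i,j)}\le CM\log(2N).\tag{4}$$

**Step 3: branching.** For $l\ge-1$ put $R_l=4^{-l}M$. By (3), there is an integer $L$ with $0\le L\le C\log(2N)$ such that $\rho(i,j)>R_{L+1}$ for all $i,j$.

Let $B(j,R)=\{k:D(j,k)\le R\}$ and $b_l(j)=m(B(j,R_l))$. The numbers $b_l(j)$ are nonincreasing in $l$ and lie in $[M/(2N),M]$. For $l\ge0$ define
$$A_l(j)=1+\sum_{s\ge1}2^{-s}\log\frac{b_{l-1}(j)}{b_{l+s+1}(j)}.$$
For fixed $s$, summing the logarithms over $l$ counts each nonnegative increment $\log(b_k(j)/b_{k+1}(j))$ at most $s+2$ times. These increments add up to at most $\log(2N)$. Thus, for every $j$,
$$\sum_{l=0}^LA_l(j)\le L+1+\log(2N)\sum_{s\ge1}(s+2)2^{-s}\le C\log(2N).\tag{5}$$

**Step 4: neighbors with less branching have small total weight.** Let
$$G_l(i)=\{j:\rho(i,j)\le R_l,\ A_l(j)\le A_l(i)\}.$$
We claim that
$$m(G_l(i))\le CA_l(i)R_l.\tag{6}$$
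Write $G=G_l(i)$, $A=A_l(i)$ and $B=B(i,2R_l)$, and fix $s\ge1$. For $j\in G$ we have $B\subseteq B(j,R_{l-1})$. Since $A_l(j)\le A$,
$$b_{l+s+1}(j)\ge e^{-A2^s}b_{l-1}(j)\ge e^{-A2^s}m(B).$$
Take a maximal subset of $G$ whose pairwise $D$-distances exceed $R_{l+s}$. The balls of radius $R_{l+s+1}$ around its elements are disjoint and lie in $B$. So the subset has at most $e^{A2^s}$ elements. By maximality, each element of $G$ is within $D$-distance $4^{-s}R_l$ of one of them.

For $j\in G$, let $\sigma_j$ attain the minimum in $D(i,j)$, and set $V=\{\sigma_ju_j,\sigma_jv_j:j\in G\}$. All points of $V$ are within $2R_l$ of $u_i$. The Euclidean balls of radius $4^{-s}R_l$ around $\pm u_k$ and $\pm v_k$, for $k$ in the maximal subset, cover $V$. There are at most $4e^{A2^s}\le\exp(A2^{s+1})$ such balls. By (1),
$$\Delta_j\subseteq\Delta(u_i,\sigma_ju_j)\cup\Delta(u_i,\sigma_jv_j).$$
Lemma A.1 with $r=R_l$, together with (3), proves (6).

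**Step 5: summation.** Pairs with $\rho(i,j)>M$ contribute at most $M$ to (4). Every other pair has $R_{l+1}<\rho(i,j)\le R_l$ for some $0\le l\le L$. Such a pair satisfies $j\in G_l(i)$ or $i\in G_l(j)$. By symmetry, (6) and (5),
$$\sum_{i,j}\frac{m_im_j}{\rho(i,j)}\le M+\sum_{l=0}^L\frac8{R_l}\sum_im_i\,m(G_l(i))\le M+C\sum_im_i\sum_{l=0}^LA_l(i)\le CM\log(2N).\qquad∎$$

## B Learning guarantees between Hamming and Subset Loss

Throughout this appendix, $W$ and a comparator $W^*$ have unit columns. We write $\Delta_j=\Delta(w_j^*,w_j)$, and $E_j$ for the event that $W^*$ is wrong on label $j$. The function $g(x)=P(\bigcup_jE_j\mid x)$ takes values in $[0,1]$, so for every measurable $S$,
$$\int g^2d\mu\le R^s(W^*),\qquad\int_Sg\,d\mu\ge P(E_j,\,x\in S).\tag{7}$$
We also have
$$R^s(W)\le R^s(W^*)+\mu\Big(\bigcup_j\Delta_j\Big).\tag{8}$$

### B.1 Proof of Theorem 2

**Lemma B.1.** Let Assumption 1(1) hold. Suppose that $\mu(\Delta_j)\ge\kappa|w_j-w_j^*|$ for all $j$, where $0<\kappa\le1$. Let $J=\{j:P(E_j,x\in\Delta_j)\ge\mu(\Delta_j)/10\}$. Then
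$$R^s(W)\le C\kappa^{-2}\log^2(2/\kappa)\log(2c)\,R^s(W^*)+\sum_{j\notin J}\mu(\Delta_j).$$

*Proof.* Put $\theta_j=|w_j-w_j^*|$. Labels with $\theta_j=0$ have null wedges and can be ignored. By Lemma 1(iii), some $t\in[1,C\log(2/\kappa)]$ satisfies
$$\mu\big(\Delta_j\setminus S(w_j^*,t\theta_j)\big)\le\kappa\theta_j/20\quad\text{for all }j.$$
For $j\in J$, (7) then shows that the integral of $g$ over $S(w_j^*,t\theta_j)$ is at least $\kappa\theta_j/20$. Apply Theorem 1 to these labels, with $u_j=w_j^*$, $v_j=w_j$, $r_j=t\theta_j$ and $\eta=\kappa/(20t)$. The claim follows from (7) and (8). ∎

To prove Theorem 2, let $W^*$ minimize $R^s$. By Lemma 1(iv), we may take $\kappa=K^{-3}$. For $j\notin J$,
$$\mathrm{err}_j(w_j)-\min_w\mathrm{err}_j(w)\ge\mathrm{err}_j(w_j)-\mathrm{err}_j(w_j^*)=\mu(\Delta_j)-2P(E_j,x\in\Delta_j)\ge\tfrac45\mu(\Delta_j).$$
The left side is nonnegative for every label. Hence $\sum_{j\notin J}\mu(\Delta_j)\le\frac54c\,(R^h(W)-\mathrm{opt}_h)$, and Lemma B.1 finishes the proof. ∎

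### B.2 Proof of Theorem 3

Fix an SL minimizer $W^*$. Let $H_j(w)$ be the event that $w$ is wrong on label $j$. For each $j$, the classes $\{H_j(w)\setminus E_j\}_w$ and $\{E_j\setminus H_j(w)\}_w$ have VC dimension at most $d$.

We use the relative VC inequalities [3, Theorem 5.1] and a union bound over $j$. With probability at least $1-\delta$, every event $Q$ in these classes satisfies
$$P(Q)\le2P_n(Q)+\epsilon_n,\qquad P_n(Q)\le2P(Q)+\epsilon_n.$$
Here $P_n$ is the empirical measure and $\epsilon_n=C(d\log(2n)+\log(2c/\delta))/n$.

Take $W=\hat W$. Empirical optimality gives $P_n(H_j(w_j)\setminus E_j)\le P_n(E_j\setminus H_j(w_j))$. Up to a null set, these two events partition $\{x\in\Delta_j\}$, and the second equals $E_j\cap\{x\in\Delta_j\}$. Therefore
$$\mu(\Delta_j)\le5P(E_j,x\in\Delta_j)+3\epsilon_n.$$
For $j\notin J$ this forces $\mu(\Delta_j)\le6\epsilon_n$. Apply Lemma B.1 with $\kappa=K^{-3}$. ∎

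### B.3 Proof of Theorem 4

The analysis of one round follows [1]. We need it with a noise condition on the current slab only. Constants in Steps 1 and 2 do not depend on $T$, $\gamma$ or $\eta$.

**Step 1: sampling.** Let $\hat F_k$ be the empirical objective on $n'$ fresh examples. The loss is $1/(\gamma r_k)$-Lipschitz in $\langle v,x\rangle$, and $\mathbb E|x|^2\le Cd$. Symmetrization and contraction [14, Theorem 4.12] give, conditionally on $u_k$,
$$\mathbb E\sup_{|v-u_k|\le r_k}\big|(\hat F_k-F_k)(v)-(\hat F_k-F_k)(u_k)\big|\le\frac C\gamma\sqrt{\frac d{n'}}.$$
Take $n'\ge Cd\,(ck^*/(\delta\gamma^2r_{k^*}))^2$. By Markov's inequality, with probability at least $1-\delta$ the supremum is at most $\gamma r_k$ for all labels and rounds. On this event, the computed $v$ satisfies
$$F_k(v)\le F_k(w)+3\gamma r_k\quad\text{whenever }|w-u_k|\le r_k.\tag{9}$$
The event does not depend on the comparator.

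**Step 2: one round.** We show that $T,\gamma,\eta$ can be chosen, depending only on $K$, so that
$$|u_k-w_j^*|\le r_k\ \text{ and }\ P\big(E_j,x\in S(u_k,Tr_k)\big)\le\eta r_k\quad\Longrightarrow\quad|u_{k+1}-w_j^*|\le r_{k+1}.\tag{10}$$
Drop the indices and write $S=S(u,Tr)$. Integrating Lemma 1(i) gives $\int_S\langle w^*-u,x\rangle^2d\mu\le CTr^3$, and hence $\int_S\langle w^*,x\rangle^2d\mu\le CT^3r^3$.

Outside $E$, the hinge loss of $w^*$ is at most the indicator of $S(w^*,\gamma r)$. On $E$, it is at most $1+|\langle w^*,x\rangle|/(\gamma r)$. By Cauchy–Schwarz,
$$F(w^*)\le C\big(\gamma+\eta+T^{3/2}\sqrt\eta/\gamma\big)r.$$
Outside $E$, the hinge loss of $v$ is at least $1$ almost everywhere on $\Delta(v,w^*)$. By (1) and Lemma 1(iii),
$$F(v)\ge\mu(\Delta(v,w^*))-Cre^{-T/(4K)}-\eta r.$$
Combining these bounds with (9),
$$\mu(\Delta(v,w^*))\le C\big(e^{-T/(4K)}+\gamma+\eta+T^{3/2}\sqrt\eta/\gamma\big)r.$$
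Choose $T\ge4$, then $\gamma$, then $\eta$, so that the right side is at most $r/(4K^3)$. This is less than $1$, so $v\ne0$. Lemma 1(iv) now gives (10).

**Step 3: all rounds.** Fix $W^*$. Initially $|u_0-w_j^*|\le2=r_0$. Call label $j$ *quiet* if the noise condition in (10) holds in every round. A quiet label has $|\hat w_j-w_j^*|\le r_{k^*}$.

For any other label, let $k$ be the first round in which the condition fails. Then $|u_k-w_j^*|\le r_k$. Every round satisfies $|u_{i+1}-u_i|\le2r_i$, so $|\hat w_j-u_k|\le4r_k\le Tr_k$. Moreover,
$$P\big(E_j,x\in S(u_k,Tr_k)\big)>\eta r_k.\tag{11}$$

First let $W^*$ minimize $R^h$. By (11), every label satisfies $|\hat w_j-w_j^*|\le r_{k^*}+5\,\mathrm{err}_j(w_j^*)/\eta$. Lemma 1(iii) gives $R^h(\hat W)\le C\,\mathrm{opt}_h+Cr_{k^*}$.

Next let $W^*$ minimize $R^s$. For each label that is not quiet, the wedges $\Delta(u_k,\hat w_j)$ and $\Delta(u_k,w_j^*)$ cover $\Delta(w_j^*,\hat w_j)$. By (7) and (11), Theorem 1 applies to these at most $2c$ wedges, with widths $Tr_k$ and threshold $\eta/T$. The wedges of the quiet labels have total measure at most $Ccr_{k^*}$. By (8),
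$$R^s(\hat W)\le C\log(2c)\,\mathrm{opt}_s+Ccr_{k^*}.$$
Let $k^*$ be the least integer with $r_{k^*}\le\epsilon/(Cc)$. Each round minimizes a convex Lipschitz function over a ball to inverse polynomial accuracy, which takes polynomial time. ∎

### B.4 Proof of Theorem 5

By affine invariance, we may assume that $x$ is isotropic. Let $R$ be uniform on $[1,2]$ and independent of $(x,y)$, and put $\tilde x=R\,(x,1)$. Affine classifiers of $x$ are linear classifiers of $\tilde x$.

Every plane in $\mathbb R^{d+1}$ lies in $V\times\mathbb R$ for some plane $V\subseteq\mathbb R^d$. Let $f$ be the density of the projection of $x$ onto $V$. The projection of $\tilde x$ onto $V\times\mathbb R$ has density
$$t^{-2}f(z/t)\mathbf 1_{[1,2]}(t)\le Ce^{-|(z,t)|/C}.$$
Hence the law $\tilde\mu$ of $\tilde x$ satisfies Assumption 1(1) with an absolute constant.

Let $W$ minimize HL and $W^*$ minimize SL, with unit columns in $\mathbb R^{d+1}$. If $\mathrm{opt}_s\ge p/4$, the theorem is trivial. Otherwise $\mathrm{err}_j(w_j)\le\mathrm{err}_j(w_j^*)<p/4$. The two classifiers then both predict $+1$ with probability at least $p/2$, and likewise for $-1$.

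Suppose $\theta=|w_j-w_j^*|>0$. Let $u$ and $z$ be the orthonormal vectors obtained by normalizing $w_j+w_j^*$ and $w_j-w_j^*$. For $0<\tau\le1$,
$$\Delta_j=\{|\langle w_j+w_j^*,\tilde x\rangle|\le|\langle w_j-w_j^*,\tilde x\rangle|\}\supseteq S(u,\theta\tau/2)\setminus S(z,\tau).$$
The variable $Y=\langle u,(x,1)\rangle$ is log-concave, has variance at most $1$, and takes each sign with probability at least $p/2$. By [2, Proposition 4.1], the density at $s$ of a log-concave variable with variance at most $1$ is at least $\min\{P(Y<s),P(Y>s)\}/C$.

Thus either $P(|Y|\le s)\ge p/4$, or the density is at least $p/C$ on $[-s,s]$. In both cases $P(|Y|\le s)\ge ps/C$ for $s\le1$. Taking $s=\theta\tau/4$ and using Lemma 1(ii),
$$\tilde\mu(\Delta_j)\ge p\theta\tau/C-C\theta\tau^2.$$
With $\tau$ a small multiple of $p$, this is at least $p^2\theta/C$. Apply Lemma B.1 with $\kappa=p^2/C$. Every label lies in $J$, because $\mathrm{err}_j(w_j)\le\mathrm{err}_j(w_j^*)$. ∎

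## C The conflict between Hamming and Subset Loss

### C.1 Proof of Theorem 6

**Upper bounds.** If $\mathrm{opt}_s\le\alpha\,\mathrm{opt}_h$, then by (2) an SL minimizer has $R^h\le\alpha\,\mathrm{opt}_h$. Otherwise an HL minimizer has $R^s\le c\,\mathrm{opt}_h\le(c/\alpha)\mathrm{opt}_s$. Thus $\beta_K\le\beta_\infty\le c/\alpha$. Theorem 2 gives $\beta_K\le C\log(2c)$.

**Lower bound for $\beta_K$.** Let $L=\min\{\log c,\,ac/\alpha\}$, where $a>0$ is a small absolute constant chosen below. Since $\beta_K\ge1$, we may assume $L\ge4$.

Let $\xi$ be uniform on $[-1,1]^{c+1}$, with coordinates $0,\dots,c$. Independently, let $I=0$ with probability $1/2$ and $I=j$ with probability $1/(2c)$ for each $j\in[c]$. Put
$$x=\xi+\mathbf 1_{\{I\ne0\}}Le_I.$$

We first check Assumption 1. Since $\sqrt3\,\xi$ is isotropic and log-concave, $\xi$ satisfies it with an absolute $K_0\ge2$. The component $I=0$ gives the lower density bound for $x$. If $\Pi$ is the projection onto a plane, the shift by $Le_j$ multiplies the upper density bound by at most $\exp(L|\Pi e_j|/K_0)$. Since $\sum_j|\Pi e_j|^2\le2$, at most $2L^2$ indices have $L|\Pi e_j|>1$. The average multiplier is therefore at most $e+2L^2e^{L/2}/c$, which is bounded because $L\le\log c$. So Assumption 1 holds with an absolute constant $K_1$, and hence with any $K\ge K_1$.

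Put $w_j^\circ=e_0+e_j/L$ and define
$$y_j=\begin{cases}\operatorname{sgn}\langle w_j^\circ,x\rangle,&|x_0|\le1/L,\\ \operatorname{sgn}x_0,&|x_0|>1/L.\end{cases}$$
Predicting $\operatorname{sgn}x_0$ for all labels shows that $\mathrm{opt}_s\le1/L$. The vector $w_j^\circ$ can err only when $I=j$, so $\mathrm{opt}_h\le R^h(W^\circ)\le1/(2c)$.

Suppose $R^h(W)\le\alpha\,\mathrm{opt}_h$. The average of $\mu(\Delta(w_j,w_j^\circ))$ is then at most $\alpha/c$. So at least half of the labels satisfy
$$\mu(\Delta(w_j,w_j^\circ))\le2\alpha/c\le2a/L.$$
Call these labels *close*. By Lemma 1(iv), their normalized vectors $w_j$ and $w_j^\circ$ differ by at most $2aK_1^3/L$. For small enough $a$, a positive multiple of $w_j$ therefore equals $e_0+v_j/L$, with $v_j\perp e_0$ and $|v_j-e_j|\le1/2$.

With probability at least $1/4$, $I$ is a close label $j$. Given this, $\langle v_j,\xi\rangle\ge0$ with probability $1/2$, and then $\langle v_j,x\rangle/L\ge1/2$. Independently, $-1/2<x_0<-1/L$ with probability at least $1/8$. When all three events occur, $w_j$ predicts $+1$ and $y_j=-1$. Hence $R^s(W)\ge1/64$, and $\beta_K\ge L/64$.

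**Lower bound for $\beta_\infty$.** Let $x=(z,1)$, with $z$ uniform on the unit disc. Linear classifiers of $x$ are halfplanes in $z$.

Divide a sufficiently short fixed arc around $(-1,0)$ into $c$ equal arcs. Their chords cut off caps $Q_1,\dots,Q_c$ with disjoint interiors, each of mass $q=\Theta(c^{-3})$. Let $Q_0$ be the cap around $(1,0)$ of mass $4\alpha q$. Set $y_j=1$ exactly on $Q_0\cup Q_j$. Predicting $Q_0$ gives $\mathrm{opt}_h\le q$, and predicting $Q_j$ gives $\mathrm{opt}_s\le4\alpha q$.

If $R^h(W)\le\alpha q$, at least half of the labels have error at most $2\alpha q$. Their positive halfplanes must meet $Q_0$. A halfplane that also meets $Q_j$ contains a point near the origin, so it has mass at least $1/3$. Its error is then at least $1/3-5\alpha q>2\alpha q$, since $\alpha\le c$ and the arc is short. These halfplanes therefore miss $Q_j$, and
$$R^s(W)\ge cq/2\ge\frac c{8\alpha}\,\mathrm{opt}_s.\qquad∎$$

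At $\alpha=1$, this example has label frequency $p=\Theta(c^{-3})$. This proves the remark after Theorem 5.

### C.2 Proof of Theorem 7

Let $m=\lfloor\log_2c\rfloor$ and $\omega=2^{-m}$. We construct $2^m$ labels and fill any remaining positions with copies.

For $x\sim N(0,I_3)$, the pair $(\xi,\zeta)=(x_2/x_1,x_3/x_1)$ has density $(2\pi)^{-1}(1+\xi^2+\zeta^2)^{-3/2}$. Fix a large absolute constant $M$ and put $t=\frac12+\frac\xi{2M}$. For $a\in\{0,1\}^m$ define
$$q_a(t)=\sum_{k=1}^ma_k2^{-k}\Big(t-\frac km\Big).$$
Define $w_a$ by $\langle w_a,x\rangle=x_1(\zeta-q_a(t))$, which is linear in $x$, and let $w_a'=w_a-\omega e_1$. Both vectors have third coordinate $1$ and norm at most $2$. Up to a null set, their wedge is the strip $P_a=\{0\le\zeta-q_a(t)\le\omega\}$. Set
$$y_a=\begin{cases}\operatorname{sgn}\langle w_a',x\rangle,&|\xi|\le M,\\ \operatorname{sgn}\langle w_a,x\rangle,&|\xi|>M.\end{cases}$$

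**The optimal SL is small.** The classifier $(w_a)_a$ errs only on the part of $\bigcup_aP_a$ where $t\in[0,1]$. For $t\in[(k-1)/m,k/m]$, the terms of $q_a(t)$ after the $k$-th are nonpositive. Their sum has magnitude at most
$$\sum_{i>k}2^{-i}\,\frac{i-k+1}m=\frac{3\cdot2^{-k}}m.$$
Grouping the strips by their first $k$ digits shows that the section of the union at $t$ has length at most $3/m+2^{k-m}$. Its integral over $[0,1]$ is at most $5/m$. Therefore $\mathrm{opt}_s\le2M/m$.

**The strips separate for $t\ge2$.** Suppose $a$ and $a'$ first differ at position $k$, with $a_k=1$. Then
$$q_a(t)-q_{a'}(t)\ge\Big(t-\frac km\Big)\Big(2^{-k}-\sum_{i=k+1}^m2^{-i}\Big)\ge\omega.$$

**Every HL minimizer has large SL.** The error of $w_a'$ is $\mu(P_a\cap\{|\xi|>M\})\le\omega/(2\pi M^2)$. A minimizer $v_a$ thus disagrees with $w_a'$ with probability at most $\omega/(\pi M^2)$, so their angle is at most $\omega/M^2$. For large $M$, we can rescale $v_a$ to have third coordinate $1$. Then $|v_a-w_a'|\le C\omega/M^2$, with $C$ independent of $M$.

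On $3M\le\xi\le5M$, that is, for $2\le t\le3$, it follows for large $M$ that
$$\langle v_a,x\rangle=x_1\big(\zeta-q_a(t)-\omega+\epsilon_a(\xi)\big),\qquad|\epsilon_a(\xi)|\le\frac{C\omega(1+5M)}{M^2}\le\frac\omega2.$$
In this range, $v_a$ errs wherever $0<\zeta-q_a(t)<\omega/2$. These regions are disjoint and have total area $M$ in the $(\xi,\zeta)$-plane. They lie in $\{|\xi|\le5M,|\zeta|\le4\}$, where the density is at least $1/(CM^3)$. Hence $R^s\ge1/(CM^2)$. ∎

### C.3 Proof of Theorem 8

Let $x=(x_0,\dots,x_c)$ be standard Gaussian and $\epsilon=1/c$. With probability $\epsilon$, independently of $x$, set all labels to $\operatorname{sgn}x_0$. Otherwise call the example *clean* and set $y_j=\operatorname{sgn}x_j$. Then $\mathrm{opt}_s\le1/c$.

The objective separates over the labels. If a minimizer has $w_j=0$, its constant prediction has error $1/2$ and we are done. So fix $\rho=|w_j|>0$. With the norm fixed, the regularizer is constant.

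Put $o(t)=(\ell(-t)-\ell(t))/2$ and $\nu(t)=\ell(-t)-\ell(0)$. For $t>0$, convexity and monotonicity give $0<\nu(t)/2\le o(t)\le\nu(t)$. Since $\nu$ is convex and $\nu(0)=0$,
$$o(kt)\le2k\,o(t)\qquad(0\le k\le1,\ t>0).\tag{12}$$

Let $w$ have norm $\rho$ and make an angle $\varphi\in(0,\pi)$ with a unit vector $e$. Condition on $s=\langle w,x\rangle/\rho$. Then $\mathbb E\,\ell(\operatorname{sgn}\langle e,x\rangle\cdot\langle w,x\rangle)$ equals a function of $\rho$ minus
$$G(\varphi)=\mathbb E\big[o(\rho s)\,(2\Phi(s\cot\varphi)-1)\big],$$
where $\Phi$ is the standard normal distribution function. Differentiating and substituting $s=u\sin\varphi$ gives
$$G'(\varphi)=-\psi(\rho\sin\varphi),\qquad\psi(t)=\frac2\pi\int_0^\infty o(tu)\,u\,e^{-u^2/2}\,du.$$
Thus $G$ is strictly decreasing, and it extends continuously to $[0,\pi]$.

The vector $w_j$ maximizes $(1-\epsilon)G(\varphi)+\epsilon G(\varphi')$, where $\varphi$ and $\varphi'$ are its angles with $e_j$ and $e_0$. Always $\varphi+\varphi'\ge\pi/2$, and every nonnegative pair with sum $\pi/2$ is attainable. Hence $\varphi+\varphi'=\pi/2$, so that $w_j=\rho(e_j\cos\varphi+e_0\sin\varphi)$.

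Along this arc, the derivative of the maximized function is
$$\epsilon\,\psi(\rho\cos\varphi)-(1-\epsilon)\,\psi(\rho\sin\varphi).$$
By (12), this is positive when $0<\tan\varphi<\epsilon/2$. Therefore $\varphi\ge\arctan(\epsilon/2)$.

It follows that label $j$ is wrong on every clean example with $x_0>1$ and $-\epsilon/2<x_j<0$. The events $\{-\epsilon/2<x_j<0\}$ are independent, and each has probability at least $1/(6c)$. Consequently,
$$R^s(W)\ge\tfrac23\,\big(1-\Phi(1)\big)\big(1-e^{-1/6}\big).\qquad∎$$
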